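# A SHORT PROOF OF THE ERROR ESTIMATES FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH $L^1$ COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained semilinear elliptic control problem with $L^2$ and $L^1$ control costs is discretized on quasi-uniform meshes of a convex $C^{1,1}$ domain in two or three dimensions. A short proof is given of a theorem of Casas, Herzog, and Wachsmuth: near a solution satisfying the second-order sufficient condition, piecewise constant discrete local minima have an error of order $h$ in the maximum norm. The proof combines one growth inequality with a pointwise form of the discrete optimality condition. The same argument gives order $h^2$ in $L^2$ for the variational discretization.

**Key words.** optimal control, semilinear elliptic equations, sparse controls, second-order conditions, finite element error estimates

**AMS subject classifications.** 35J61, 49K20, 49M25

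## 1. Introduction

This paper concerns the finite element approximation of a semilinear elliptic control problem whose cost contains the $L^1$ norm of the control. Such a problem is neither convex nor differentiable in general. Casas, Herzog, and Wachsmuth identified its critical cone. Under a second-order sufficient condition, they proved an error estimate of order $h$ in $L^\infty$ for piecewise constant controls [5, Theorem 4.10 and Corollary 4.11]. We give a simpler proof of this result, with their assumptions on the data, the convex domain, and the meshes; see Theorem 4.4.

The proof in [5] has three main parts:

- Positivity of the second derivative is extended to an enlarged critical cone (Theorem 3.8 there).
- The error $\bar u_h-\bar u$ is shown to lie in that cone, using uniform convergence and a case analysis of the active and sparse sets (Lemma 4.6).
- The continuous and discrete variational inequalities are added. This calls for a weighted interpolant of $\bar u$ and estimates of the multiplier terms (Lemmas 4.8 and 4.9).

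We replace these parts by two observations. Write the cost as $F+\mu j$, with $F$ smooth and $j$ the $L^1$ norm. First, the second-order condition directly implies
$$F'(u)(u-\bar u)+\mu[j(u)-j(\bar u)]\ge\kappa\|u-\bar u\|_{L^2(\Omega)}^2 \tag{1.1}$$
for *all* feasible $u$ near $\bar u$, so no cone membership has to be checked. Second, a discrete local minimum satisfies the same scalar inequality as $\bar u$ at almost every point, with the element means of the discrete adjoint state in place of the adjoint state. That inequality can be tested with $\bar u(x)$ itself, although $\bar u$ is not a discrete control. Integration bounds the left side of (1.1) from above and gives the estimate. The control is never interpolated, and the multipliers play no part in the argument.

We now relate this to earlier work. For a linear state equation, the problem was studied in [19, 21]. The analysis of [5] was extended to piecewise linear controls in [6] and, again with an enlarged cone, to fractional diffusion in [2]. For smooth costs see [1, 9]. Projection formulas with element means occur in [1, 5]. Another approach compares cost values by means of quadratic growth; see, e.g., [8]. It requires $\bar u_h$ to cost no more than a projection of $\bar u$, which is not known in advance for an arbitrary discrete local minimum.

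Our tools also have precedents. Testing with the exact control is Hinze's argument for undiscretized controls [14], used recently for a nonconvex problem in [12]. Viewing a discrete solution as an exact solution of a perturbed optimality system underlies error estimates by strong metric subregularity [10]. Growth conditions related to (1.1) are taken as hypotheses for problems without an $L^2$ cost in [11, 15]. Our proof of (1.1) adapts the classical compactness argument for sufficient conditions [3, section 3.3], [5, Theorem 3.8]. The contribution here is the combination of these ideas, which removes the steps listed above. No result of [5] is used in the proofs.

Section 2 describes the problem, and section 3 proves (1.1) and the optimality conditions. Sections 4 and 5 treat the full and the variational discretization. An appendix proves the linear maximum norm bound needed in section 4, so that the main theorem does not depend on the sharper pointwise theory quoted in [5].

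## 2. The control problem and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Set $V=H^2(\Omega)\cap H_0^1(\Omega)$, which embeds into $C(\bar\Omega)$. The problem is
$$\min_{u\in\mathbb K}J(u)=F(u)+\mu j(u),\qquad \mathbb K=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}, \tag{P}$$
where
$$F(u)=\int_\Omega L(x,y_u)\,dx+\frac\nu2\|u\|^2,\qquad j(u)=\int_\Omega|u|\,dx.$$
The state $y_u$ and the adjoint state $\varphi_u$ vanish on $\Gamma$ and solve
$$Ay_u+a(x,y_u)=u,\qquad A^*\varphi_u+a_y(x,y_u)\varphi_u=L_y(x,y_u)\quad\text{in }\Omega. \tag{2.1}$$
Here $A$ is the operator associated with the form
$$b(y,z)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_iy\,\partial_jz+a_0yz\Big)dx.$$
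The following hypotheses, which are those of [5], hold throughout. Fix $n<\bar p<\infty$.

*Assumption 1.* The coefficients $a_{ij}\in C^{0,1}(\bar\Omega)$ are uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$.

*Assumption 2.* The Carathéodory function $a$ is $C^2$ in $y$, with $a(\cdot,0)\in L^{\bar p}(\Omega)$ and $a_y\ge0$. For each $M$ there is $C_M$ such that $|a_y|+|a_{yy}|\le C_M$ whenever $|y|\le M$.

*Assumption 3.* The real parameters satisfy $\alpha<0<\beta$ and $\mu,\nu>0$. The Carathéodory function $L$ is $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$. For each $M$ there is $\psi_M\in L^{\bar p}(\Omega)$ such that $|L_y|,|L_{yy}|\le\psi_M$ whenever $|y|\le M$.

We use two classical facts.

**(E1)** For $0\le c\in L^\infty(\Omega)$ and $p\in\{2,\bar p\}$, the operators $A+c$ and $A^*+c$ are isomorphisms from $W^{2,p}(\Omega)\cap H_0^1(\Omega)$ onto $L^p(\Omega)$ [13, Theorem 2.4.2.5].

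**(E2)** For $u\in L^2(\Omega)$, the state equation has a unique solution in $H_0^1(\Omega)\cap L^\infty(\Omega)$, and $\|y_u\|_\infty\le C\|u-a(\cdot,0)\|$; see [7, 20].

**Lemma 2.1.** *The map $u\mapsto(y_u,\varphi_u)$ is $C^1$ from $L^2(\Omega)$ to $V^2$, and it maps $\mathbb K$ into a bounded subset of $W^{2,\bar p}(\Omega)^2$. The functional $F$ is $C^2$ on $L^2(\Omega)$, with*
$$F'(u)v=(\varphi_u+\nu u,v),\qquad F''(u)v^2=\nu\|v\|^2+(K_uv,v), \tag{2.2}$$
*where $K_u$ is a compact operator on $L^2(\Omega)$.*

*Proof.* By dominated convergence, the residual of (2.1) is a $C^1$ map from $V^2\times L^2(\Omega)$ to $L^2(\Omega)^2$. Its derivative in $(y,\varphi)$ is triangular, with diagonal entries $A+a_y$ and $A^*+a_y$. Hence (E1) and the implicit function theorem give the first claim.

The chain rule and the adjoint equation give the formula for $F'$. Differentiating it gives $F''$, where $K_u$ is the derivative of $u\mapsto\varphi_u$. This operator is bounded into $V$, hence compact on $L^2(\Omega)$.

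For $u\in\mathbb K$, (E2) bounds $a(\cdot,y_u)$ and $L_y(\cdot,y_u)$ in $L^{\bar p}$, and $a_y(\cdot,y_u)$ in $L^\infty$. Testing the adjoint equation with $\varphi_u$ bounds $\|\varphi_u\|$. Now (E1) with $c=0$ first bounds $\varphi_u$ in $V$, and then both $y_u$ and $\varphi_u$ in $W^{2,\bar p}$. ∎

## 3. Optimality conditions

For $q\in\mathbb R$, let $S(q)$ be the minimizer of the strictly convex function $t\mapsto qt+\frac\nu2t^2+\mu|t|$ on $[\alpha,\beta]$. It is the unique $s\in[\alpha,\beta]$ such that
$$(q+\nu s)(t-s)+\mu(|t|-|s|)\ge0\qquad\forall t\in[\alpha,\beta]. \tag{3.1}$$
Adding two such inequalities shows that $S$ is Lipschitz with constant $1/\nu$.

Local minima are understood in the $L^\infty$ sense, which includes local minima in the $L^2$ sense. We call $\bar u$ *stationary* if $\bar u=S(\varphi_{\bar u})$ a.e., and we write $\bar y=y_{\bar u}$ and $\bar\varphi=\varphi_{\bar u}$.

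**Lemma 3.1.** *Every local minimum $\bar u$ of* (P) *is stationary.*

*Proof.* Given $u\in\mathbb K$, compare $\bar u$ with $\bar u+\rho(u-\bar u)$, use the convexity of $j$, and let $\rho\searrow0$. This gives
$$F'(\bar u)(u-\bar u)+\mu[j(u)-j(\bar u)]\ge0.$$
Take $u=t$ on an arbitrary measurable set $B$ and $u=\bar u$ elsewhere, with $t\in[\alpha,\beta]$ rational. It follows that (3.1) holds a.e. with $q=\bar\varphi(x)$ and $s=\bar u(x)$. ∎

The error estimate also covers the multiplier of the $L^1$ term, which we now identify. By the sum rule for convex functions on $\mathbb R$, (3.1) means that some subgradient $\lambda$ of $|\cdot|$ at $s$ satisfies $(q+\nu s+\mu\lambda)(t-s)\ge0$ for all $t\in[\alpha,\beta]$. If $s=0$, this forces $\lambda=-q/\mu$. If $s>0$, then $\lambda=1$, and the choice $t=0$ gives $q<-\mu$. The case $s<0$ is symmetric. Thus
$$\lambda=\Lambda(q):=\operatorname{Proj}_{[-1,1]}(-q/\mu),$$
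and the multiplier of $\bar u$ is $\bar\lambda=\Lambda(\bar\varphi)$, as found in [5].

Fix a stationary $\bar u$ and define
$$\ell(v)=F'(\bar u)v+\mu j'(\bar u;v),\qquad j'(\bar u;v)=\int_{\{\bar u\ne0\}}\operatorname{sign}(\bar u)\,v\,dx+\int_{\{\bar u=0\}}|v|\,dx.$$
The functional $\ell$ is convex and continuous on $L^2(\Omega)$. Let $D$ be the closed convex cone of all $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=\alpha$ and $v\le0$ where $\bar u=\beta$. Taking $t=\bar u(x)+\rho v(x)$ in (3.1), with $\rho>0$ small depending on $x$, shows that
$$\text{the integrand of }\ell(v)\text{ is nonnegative a.e. for every }v\in D. \tag{3.2}$$
The critical cone of [5] is $C_{\bar u}=\{v\in D:\ell(v)=0\}$, and the second-order sufficient condition is
$$F''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{3.3}$$
The error estimates in [5] assume coercivity on a cone containing $C_{\bar u}$, so their hypothesis implies (3.3).

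**Lemma 3.2.** *If $\bar u$ is stationary and satisfies* (3.3), *there are $\kappa,\varepsilon>0$ such that*
$$F'(u)(u-\bar u)+\mu[j(u)-j(\bar u)]\ge\kappa\|u-\bar u\|^2\qquad\forall u\in\mathbb K\text{ with }\|u-\bar u\|\le\varepsilon. \tag{3.4}$$

*Proof.* Otherwise, for each $k$ some $u_k$ violates (3.4) with $\kappa=\varepsilon=1/k$. Write $u_k=\bar u+\rho_kv_k$ with $\|v_k\|=1$ and $0<\rho_k\le1/k$. Then $v_k\in D$, and $v_k\rightharpoonup v\in D$ along a subsequence. We have
$$j(u_k)-j(\bar u)\ge\rho_kj'(\bar u;v_k),\qquad F'(u_k)v_k=F'(\bar u)v_k+\rho_kF''(\bar u)v_k^2+o(\rho_k).$$
By compactness, $F''(\bar u)v_k^2\to\nu+(K_{\bar u}v,v)$. Dividing the violated inequality by $\rho_k^2$ therefore gives
$$\frac{\ell(v_k)}{\rho_k}+\nu+(K_{\bar u}v,v)\le o(1).$$
Since $\ell(v_k)\ge0$, there are two consequences. First, $\ell(v_k)\to0$, so $v\in C_{\bar u}$ by weak lower semicontinuity and (3.2). Second, $\nu+(K_{\bar u}v,v)\le0$. This forces $v\ne0$ and, because $\|v\|\le1$, also $F''(\bar u)v^2\le0$. We have contradicted (3.3). ∎

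The second-order conditions of [5, Theorems 3.7 and 3.9] now follow quickly. They are not needed for the error estimates.

**Theorem 3.3.** *A local minimum $\bar u$ of* (P) *satisfies $F''(\bar u)v^2\ge0$ for all $v\in C_{\bar u}$. Conversely, if $\bar u$ is stationary and satisfies* (3.3), *then, with $\kappa$ and $\varepsilon$ from Lemma 3.2,*
$$J(u)\ge J(\bar u)+\frac\kappa2\|u-\bar u\|^2\qquad\forall u\in\mathbb K\text{ with }\|u-\bar u\|\le\varepsilon.$$

*Proof.* Let $\bar u$ be optimal in a closed $L^\infty$ ball of radius $r$, and let $v\in C_{\bar u}$. Set $v_\rho=v$ at the points where
$$\bar u+\rho v\in[\alpha,\beta],\qquad \bar u(\bar u+\rho v)\ge0,\qquad \rho|v|\le r,$$
and $v_\rho=0$ elsewhere. Then $v_\rho\to v$ in $L^2$ as $\rho\searrow0$, and $j(\bar u+\rho v_\rho)-j(\bar u)=\rho j'(\bar u;v_\rho)$. By (3.2), the integrand of $\ell(v)$ vanishes a.e., so $\ell(v_\rho)=0$. Hence
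$$0\le J(\bar u+\rho v_\rho)-J(\bar u)=\tfrac12\rho^2F''(\bar u)v_\rho^2+o(\rho^2),$$
which proves the first claim.

For the second, put $e=u-\bar u$ and apply (3.4) to $\bar u+te$, $0<t\le1$. Convexity of $j$ gives $F'(\bar u+te)e+\mu[j(u)-j(\bar u)]\ge\kappa t\|e\|^2$. Integrate over $t$. ∎

## 4. Finite element discretization of (P)

From now on, as in [5], $\Omega$ is convex and $\{\mathcal T_h\}$ is a shape-regular, quasi-uniform family of triangulations. Each $\mathcal T_h$ covers a convex polytope $\bar\Omega_h$ and has its boundary vertices on $\Gamma$. The set $\Omega\setminus\Omega_h$ then lies within distance $Ch^2$ of $\Gamma$ [17, section 5.2]. Constants $C$ do not depend on $h$.

Let $Y_h$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$, and let $I_h$ be the nodal interpolation onto $Y_h$. The discrete state $y_h=y_h(u)$ and adjoint state $\varphi_h=\varphi_h(u)$ are the elements of $Y_h$ satisfying
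$$\begin{aligned}b(y_h,z)+(a(\cdot,y_h),z)&=(u,z),\\ b(z,\varphi_h)+(a_y(\cdot,y_h)\varphi_h,z)&=(L_y(\cdot,y_h),z)\end{aligned}\qquad\forall z\in Y_h. \tag{4.1}$$
They exist and are unique by strong monotonicity, and they depend only on $u|_{\Omega_h}$. Let $\mathbb K_h$ be the set of piecewise constant functions on $\Omega_h$ with values in $[\alpha,\beta]$. The discrete problem is
$$\min_{u\in\mathbb K_h}J_h(u)=\int_{\Omega_h}\Big(L(x,y_h(u))+\frac\nu2u^2+\mu|u|\Big)dx. \tag{P$_h$}$$
For a local minimum $\bar u_h$, write $\bar y_h=y_h(\bar u_h)$ and $\bar\varphi_h=\varphi_h(\bar u_h)$. Let $\Pi_h$ replace a function by its mean on each element.

**Lemma 4.1.** *A local minimum $\bar u_h$ of* (P$_h$) *and its multiplier $\bar\lambda_h$ satisfy*
$$\bar u_h=S(\Pi_h\bar\varphi_h),\qquad\bar\lambda_h=\Lambda(\Pi_h\bar\varphi_h)\quad\text{in }\Omega_h. \tag{4.2}$$

*Proof.* By the implicit function theorem in $Y_h$ and (4.1), the smooth part of $J_h$ has gradient $\varphi_h(u)+\nu u$ in $L^2(\Omega_h)$. Repeat the proof of Lemma 3.1 with $B=T\in\mathcal T_h$ and divide by $|T|$. The result is (3.1) with $q=\Pi_h\bar\varphi_h|_T$ and $s=\bar u_h|_T$, whose multiplier is $\Lambda(q)$. ∎

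### 4.1. Discretization of the equations

This subsection contains standard estimates for a fixed control; compare [1, 7]. Define the Ritz projections onto $Y_h$ by $b(w-R_hw,z)=0$ and $b(z,w-R_h^*w)=0$ for all $z\in Y_h$. Both satisfy
$$\|w-R_hw\|+h\|w-R_hw\|_{H^1}\le Ch^2\|w\|_{H^2},\qquad\|R_hw\|_\infty\le C\|w\|_{H^2}\qquad\forall w\in V. \tag{4.3}$$
The first bound is the usual energy and duality estimate [4], [17, section 5.2]. The second follows from it by applying the inverse inequality $\|z\|_\infty\le Ch^{-n/2}\|z\|$ to $z=R_hw-I_hw$.

Let $\eta_h$ be the smallest number such that
$$\|w-R_hw\|_\infty+\|w-R_h^*w\|_\infty\le\eta_h\|w\|_{W^{2,\bar p}}\qquad\forall w\in W^{2,\bar p}(\Omega)\cap H_0^1(\Omega).$$
We need only the following weak form of the linear maximum norm estimate, proved in the appendix:
$$\eta_h\le Ch. \tag{4.4}$$

**Lemma 4.2.** *Uniformly for $u\in\mathbb K$, each of the errors $d=y_u-y_h(u)$ and $d=\varphi_u-\varphi_h(u)$ satisfies*
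$$\|d\|+h\|d\|_{H^1}\le Ch^2,\qquad\|d\|_\infty\le C(h^2+\eta_h).$$

*Proof.* We omit the arguments $u$ and $x$. By Lemma 2.1, the Ritz errors of $y$ and $\varphi$ obey these bounds. It remains to estimate $\xi=y_h-R_hy$ and $\zeta=\varphi_h-R_h^*\varphi$.

For $z\in Y_h$ we have $b(\xi,z)=(a(y)-a(y_h),z)$. Since $a$ is monotone and $y$, $R_hy$ are uniformly bounded,
$$b(\xi,\xi)\le(a(y)-a(R_hy),\xi)\le Ch^2\|\xi\|.$$
Thus $\|\xi\|_{H^1}\le Ch^2$, and the inverse inequality gives a uniform bound $|y|,|y_h|\le M$. From $\xi=R_hA^{-1}(a(y)-a(y_h))$ and (4.3) we then get $\|\xi\|_\infty\le C\|y-y_h\|\le Ch^2$.

Similarly, $b(z,\zeta)+(a_y(y_h)\zeta,z)=(f,z)$ for $z\in Y_h$, where
$$f=L_y(y_h)-L_y(y)+[a_y(y)-a_y(y_h)]\varphi+a_y(y_h)(\varphi-R_h^*\varphi).$$
Here $|f|\le C(1+\psi_M)|y-y_h|+C|\varphi-R_h^*\varphi|$. Because $\bar p>n$, the Hölder and Sobolev inequalities give $\|\psi_M\zeta\|\le C\|\zeta\|_{H^1}$. Taking $z=\zeta$ therefore yields $\|\zeta\|_{H^1}\le Ch^2$. Finally, $\zeta=R_h^*(A^*)^{-1}(f-a_y(y_h)\zeta)$, so
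$$\|\zeta\|_\infty\le C(\|f\|+\|\zeta\|)\le C(\|y-y_h\|_\infty+h^2).\qquad∎$$

### 4.2. Error estimates

The following stability estimate serves for both discretizations.

**Proposition 4.3.** *Let $\bar u$ be stationary and satisfy* (3.3). *There are $\varepsilon,C>0$ with the following property. Suppose that $q\in L^2(\Omega_h)$, that $u=S(q)$ in $\Omega_h$ and $u=\bar u$ elsewhere, and that $\|u-\bar u\|\le\varepsilon$. Then*
$$\|u-\bar u\|+\|y_u-\bar y\|_{H^2}+\|\varphi_u-\bar\varphi\|_{H^2}\le C\|\varphi_u-q\|_{L^2(\Omega_h)}.$$

*Proof.* Put $e=u-\bar u$. Inequality (3.1) with $s=u(x)$ and $t=\bar u(x)$ reads
$$\nu ue+\mu(|u|-|\bar u|)\le-qe\quad\text{a.e. in }\Omega_h.$$
Since $e=0$ outside $\Omega_h$, Lemma 3.2 gives
$$\kappa\|e\|^2\le\int_{\Omega_h}\big[(\varphi_u+\nu u)e+\mu(|u|-|\bar u|)\big]dx\le\int_{\Omega_h}(\varphi_u-q)\,e\,dx.$$
The Cauchy–Schwarz inequality bounds $\|e\|$. After decreasing $\varepsilon$, the other two bounds follow because the $C^1$ map of Lemma 2.1 is Lipschitz near $\bar u$. ∎

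**Theorem 4.4.** *Let Assumptions 1–3 and the hypotheses of this section on $\Omega$ and $\mathcal T_h$ hold. Let $\bar u$ be a local minimum of* (P) *satisfying* (3.3). *There are $\varepsilon,C>0$, independent of $h$, such that every local minimum $\bar u_h$ of* (P$_h$) *with $\|\bar u_h-\bar u\|_{L^2(\Omega_h)}\le\varepsilon$ satisfies*
$$\|\bar u_h-\bar u\|_{L^\infty(\Omega_h)}+\|\bar\lambda_h-\bar\lambda\|_{L^\infty(\Omega_h)}+\|\bar y_h-\bar y\|_\infty+\|\bar\varphi_h-\bar\varphi\|_\infty\le Ch. \tag{4.5}$$

*Proof.* Let $u$ be the extension of $\bar u_h$ by $\bar u$, and let $q=\Pi_h\bar\varphi_h$. By Lemma 2.1, $\varphi_u$ is bounded in $W^{2,\bar p}(\Omega)\subset C^{0,1}(\bar\Omega)$. Lemma 4.2 and (4.4) thus give
$$\|\varphi_u-q\|_{L^\infty(\Omega_h)}\le\|\varphi_u-\Pi_h\varphi_u\|_{L^\infty(\Omega_h)}+\|\varphi_u-\bar\varphi_h\|_\infty\le Ch.$$
By (4.2), Proposition 4.3 applies and yields $\|y_u-\bar y\|_\infty+\|\varphi_u-\bar\varphi\|_\infty\le Ch$. Together with Lemma 4.2, this bounds the last two terms of (4.5). It also shows that $\|q-\bar\varphi\|_{L^\infty(\Omega_h)}\le Ch$. The first two terms are the norms of $S(q)-S(\bar\varphi)$ and $\Lambda(q)-\Lambda(\bar\varphi)$, and both $S$ and $\Lambda$ are Lipschitz. ∎

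If a family of discrete local minima converges to $\bar u$ in $L^\infty(\Omega_h)$, or merely in $L^2(\Omega_h)$, the theorem applies for all small $h$. For the remaining $h$, the left side of (4.5) is bounded by Lemmas 2.1 and 4.2, and we enlarge $C$. This proves [5, Theorem 4.10 and Corollary 4.11] in full.

*Remark 4.5.* The proofs also apply, with $\Omega_h=\Omega$, to a convex polygon in $\mathbb R^2$, provided $\bar p>2$ is chosen so that (E1) holds. This is the situation of [5, Remark 2.4].

## 5. The variational discretization of (P)

Following [14], let (Q$_h$) be the problem of minimizing $J_h$ over $\mathbb K$. In the proof of Lemma 4.1, the set $B\subset\Omega_h$ may now be any measurable set. Hence a local minimum satisfies $\bar u_h=S(\bar\varphi_h)$ and $\bar\lambda_h=\Lambda(\bar\varphi_h)$ in $\Omega_h$.

**Theorem 5.1.** *Let the data, the meshes, and $\bar u$ be as in Theorem 4.4. There are $\varepsilon,C>0$ such that the following holds for every local minimum $\bar u_h$ of* (Q$_h$) *with $\|\bar u_h-\bar u\|_{L^2(\Omega_h)}\le\varepsilon$. Each of the errors $d=\bar u_h-\bar u$, $\bar\lambda_h-\bar\lambda$, $\bar y_h-\bar y$, $\bar\varphi_h-\bar\varphi$ satisfies*
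$$\|d\|_{L^2(\Omega_h)}\le Ch^2,\qquad\|d\|_{L^\infty(\Omega_h)}\le C(h^2+\eta_h).$$
*The last two also satisfy $\|d\|_{H^1}\le Ch$.*

*Proof.* Let $u=\bar u_h$ in $\Omega_h$ and $u=\bar u$ elsewhere. Proposition 4.3 with $q=\bar\varphi_h$ and Lemma 4.2 give
$$\|y_u-\bar y\|_{H^2}+\|\varphi_u-\bar\varphi\|_{H^2}\le C\|\varphi_u-\bar\varphi_h\|\le Ch^2.$$
Adding the bounds of Lemma 4.2 proves the claims for the state and the adjoint state. The Lipschitz continuity of $S$ and $\Lambda$ gives the rest. ∎

The $L^2$ and $H^1$ rates are those of [5, Theorem 5.1]. Its $L^\infty$ rate follows on inserting the sharper linear bound $\eta_h\le Ch^{2-n/\bar p}|\log h|$ for small $h$. That bound is taken from the literature in [5] (see [18]) and is not reproved here. Theorem 4.4 does not use it.

## Appendix. Proof of (4.4)

We use a simple case of the classical weighted norm method; see [16] and [4, Chapter 8]. By symmetry it suffices to treat $R_h$.

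Let $\|w\|_{W^{2,\bar p}}=1$. Then $w$ is Lipschitz and vanishes on $\Gamma$, so $\|w-I_hw\|_\infty\le Ch$. By the inverse inequality on each element, it is enough to prove
$$\|w-R_hw\|_{L^2(T)}\le Ch^{1+n/2}\qquad\forall T\in\mathcal T_h. \tag{A.1}$$
For $n=2$ this follows from (4.3), so let $n=3$.

Fix $x^0\in T$ and a function $f$ supported in $T$ with $\|f\|=1$. Put $g=(A^*)^{-1}f$, $g_h=R_h^*g$, and $E=g-g_h$. From (4.3) and $\|g\|_{H^1}\le C\|f\|_{L^{6/5}}\le Ch$ we have
$$\|E\|\le Ch^2,\qquad\|E\|_{H^1}+\|g\|_{H^1}+\|g_h\|_{H^1}\le Ch.$$

Let $\omega=x_k-x_k^0$ with $k\in\{1,2,3\}$. By (E1), $\|\omega g\|_{H^2}\le C(\|\omega f\|+\|g\|_{H^1})\le Ch$. For $z\in Y_h$, the second derivatives of $\omega z$ on each element are bounded by $2|\nabla z|$, whence
$$\|\omega z-I_h(\omega z)\|_{H^1}\le Ch\|z\|_{H^1}.$$
Therefore $\chi=R_h^*(\omega g)-I_h(\omega g_h)\in Y_h$ satisfies $\|\omega E-\chi\|_{H^1}\le Ch^2$. The product rule, integration by parts, and Galerkin orthogonality give
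$$b(\chi,\omega E)=b(\omega\chi-I_h(\omega\chi),E)+\sum_{i=1}^3\big(a_{ik}\partial_i\chi+\partial_i(a_{ki}\chi),E\big)\le Ch^2\|\chi\|_{H^1}.$$
Hence $b(\chi,\chi)\le Ch^2\|\chi\|_{H^1}$, and so $\|\omega E\|_{H^1}\le Ch^2$. Summing over $k$ and setting $\sigma=h+|x-x^0|$, we obtain $\|\sigma E\|+\|\sigma\nabla E\|\le Ch^2$.

Put $m=|w-I_hw|+|\nabla(w-I_hw)|$. Using Galerkin orthogonality twice,
$$(w-R_hw,f)=b(w-I_hw,E)\le Ch^2\|\sigma^{-1}m\|.$$
On $\Omega_h$, Hölder's inequality and the interpolation estimate give
$$\|\sigma^{-1}m\|_{L^2(\Omega_h)}\le\|\sigma^{-1}\|_{L^6}\|m\|_{L^3(\Omega_h)}\le Ch^{-1/2}\,h.$$
On $\Omega\setminus\Omega_h$ we have $m\le C$. This strip has thickness at most $Ch^2$, so integration in finitely many boundary charts gives
$$\int_{\Omega\setminus\Omega_h}\sigma^{-2}\,dx\le Ch^2\int_0^{\operatorname{diam}\Omega}\frac{r\,dr}{(h+r)^2}\le Ch.$$
Thus $(w-R_hw,f)\le Ch^{5/2}$. Taking the supremum over $f$ proves (A.1). ∎
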